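# Smoothed complexity of minimum concave cost flows in capacitated grid networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum concave cost flow problem on a grid with $L$ echelons and $T$ periods (CFG) is NP-hard for $L=3$ once capacities, sources and sinks are unrestricted. We show that for fixed $L$ this hardness disappears under a small random perturbation of the data. In our model each arc has a unit cost. It may also have a setup cost together with a nondecreasing concave oracle cost that is at most $x^\alpha$ on $[0,1]$, for a fixed $\alpha>0$. The nonzero supplies (except one that balances the others), the finite capacity values, and the nonnegative unit and setup costs are independent random numbers. They have magnitude at most one and densities of total variation at most $\phi$.

We give an exact algorithm that stops in time $(LT\phi/\varepsilon)^{O(L)}$ with probability at least $1-\varepsilon$, for any number of capacity values and any placement of sources and sinks. It rests on a theorem for arbitrary networks of size $n$ in the same model: with probability $1-\varepsilon$, the optimal flow can be recovered from an instance whose supplies and capacities have $O(\log(n\phi/\varepsilon))$ bits. CFG stays NP-hard if only the costs are perturbed or if $L$ is part of the input. If only supplies and capacities are perturbed, solving it exactly is as hard as a random subset sum problem.

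## 1 Introduction

This paper concerns concave cost flows on the grid with nodes $v_{l,t}$, where $l\in[L]$ is an echelon and $t\in[T]$ is a period. The arc set $A$ may contain any of the forward, backward, downward and upward arcs between neighboring nodes. Given supplies $b$, capacities $U$ and concave costs $c_a$, CFG asks to

$$
\min\ c(x)=\sum_{a\in A}c_a(x_a)\quad\text{s.t.}\quad \sum_{a\text{ leaves }v}x_a-\sum_{a\text{ enters }v}x_a=b(v)\ \ (v\in V),\qquad 0\le x_a\le U_a\ \ (a\in A). \tag{1}
$$

We also consider (1) on an arbitrary directed graph $(V,A)$, and write $n=|V|+|A|\ge 2$.

CFG contains lot-sizing in a serial supply chain, with backlogging, returns, intermediate demands, and bounds on production, shipment and storage. Ahmed, He, Li and Nemhauser [1] classified its worst-case complexity for fixed $L$. Their algorithms apply when an arc takes only polynomially many values over all extreme flows. This holds, for example, with $O(1)$ capacity values and one echelon each of sources and sinks. They show that time-varying capacities, or intermediate demands combined with a single capacity value, already make the problem NP-hard.

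These hardness proofs encode knapsack or partition in finely tuned numbers, whereas the data of a supply chain are forecasts and estimates. We therefore ask whether capacitated multi-echelon planning remains hard when its data are slightly noisy, in the sense of smoothed analysis [23].

**The model.** An adversary chooses the graph, a set $S\subseteq V$ of *terminals* with a root $r\in S$, and a set of capacitated arcs, partitioned into groups. The arcs of a group share one capacity, and groups may be single arcs. The *quantity vector* $\omega$ lists the supplies $b(v)$ for $v\in S\setminus\{r\}$ and the group capacities. The root balances the total supply. All other nodes have supply zero, and all other arcs have infinite capacity.

The adversary also chooses a set $F\subseteq A$ of nonlinear arcs. The costs are

$$
c_a(x)=f_a\mathbf 1[x>0]+p_ax+g_a(x)\quad(a\in F),\qquad c_a(x)=p_ax\quad(a\notin F). \tag{2}
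$$

Each $g_a:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and given by a value oracle. It satisfies $g_a(x)\le x^\alpha$ on $[0,1]$, where $\alpha\in(0,1]$ is a fixed constant. The supplies in $\omega$ lie in $[-1,1]$. The group capacities, the $f_a$ and the $p_a$ lie in $[0,1]$.

The instance is *$\phi$-perturbed* if the coordinates of $\omega$, the $f_a$ and the $p_a$ are independent, and each has a density of total variation at most $\phi$ on $\mathbb R$. The adversary chooses the densities and the functions $g_a$ before the numbers are drawn. Uniform noise of width $\sigma$ has $\phi=2/\sigma$, and every unimodal density bounded by $\phi/2$ is allowed. The perturbation preserves transshipment nodes, uncapacitated arcs, stationary capacities and linear holding costs.

Running time counts real arithmetic operations, comparisons and oracle calls. Constants in $O(\cdot)$ depend only on $\alpha$.

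**Results.** Our main results concern $\phi$-perturbed instances.

* An algorithm that is correct on every input solves CFG in time $(LT\phi/\varepsilon)^{O(L)}$ with probability at least $1-\varepsilon$. On networks of treewidth $w$ the bound is $(n\phi/\varepsilon)^{O(w)}$ (Theorem 4.1).
* On every network, with probability at least $1-\varepsilon$, the optimum can be recovered from one instance whose quantities have $O(\log(n\phi/\varepsilon))$ bits (Theorem 4.2). Thus any pseudo-polynomial algorithm for a class of networks yields an algorithm that takes time polynomial in $n\phi/\varepsilon$ and finds the exact optimum with probability $1-\varepsilon$.

Table 1 places these results next to the hard cases.

*Table 1: Complexity of CFG with costs (2) and unrestricted capacities, sources and sinks. Time bounds are polynomial in $T\phi/\varepsilon$ and hold with probability $1-\varepsilon$.*

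| | Only costs perturbed | Only quantities perturbed | Both perturbed |
|---|---|---|---|
| Fixed $L\ge3$ | NP-hard | Additive error $\gamma$ in time also polynomial in $1/\gamma$; exact solution as hard as random subset sum | **Exact solution in polynomial time** |
| General $L$ | NP-hard | NP-hard | NP-hard |

**Earlier work.** The exact polynomial algorithms that we know for serial chains restrict the capacities or the placement of sources and sinks [1, 9, 10, 12, 24]. Recent work on a single production stage likewise fixes the number of common production breakpoints [18]. With arbitrary capacities, even that case is NP-hard, although it has a pseudo-polynomial algorithm [6] and a fully polynomial approximation scheme [11]. In the worst case, the rounding of Frank and Tardos [7] preserves the signs of all small integer combinations of the data, but it needs polynomially many bits.

The closest result to ours is that of Beier and Vöcking [3]. They showed that pseudo-polynomial algorithms give smoothed polynomial algorithms for binary programs with random linear objectives or inequalities. Röglin and Vöcking [21] extended this to polynomially bounded integer variables. We use their notion of smoothed polynomial time, their scheme of raising the precision until a certificate is found, and their idea of relaxing constraints one at a time.

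Kelner and Nikolova [13] gave a smoothed algorithm for quasi-concave objectives of constant rank over integral polytopes with polynomially bounded vertices. For linear cost flows, see the isolation lemma in [8] and the smoothed analysis in [5]. Our isolation arguments follow [17] and [8], and counting breakpoints by the growth of a slope is in the spirit of [5]. We know of no earlier smoothed bound for fixed-charge or separable concave cost flows.

The theorems of [3, 21] do not apply to (1), which has continuous variables, equality constraints and a nonlinear oracle objective. Their key property also fails here, namely that a solution better than the optimum violates some constraint noticeably. Random subset sums come exponentially close to a target [16], so a flow can save a whole setup cost while missing the supplies by an exponentially small amount.

Our proof has three new steps. First, we show that such flows are excluded, with high probability, by requiring the support to connect all terminals. Second, we use concavity of the optimal value along rays to show that the optimum avoids the kinks of the oracle costs. Third, we deduce that the optimum is far from degenerate.

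Section 2 sets up a relaxed dynamic program (DP). Section 3 proves the stability theorem for arbitrary networks. Section 4 derives the algorithms and the hard cases, and Section 5 concludes.

## 2 The relaxed DP and its complexity

Throughout, $\|\cdot\|$ is the maximum norm. A *flow* is a vector $x\ge0$ that is conserved at every nonterminal node. Let $P(\omega)$ be the feasible set of (1) and $Z(\omega)$ its optimal value.

An arc $a\in F$ is *open* in $x$ if $x_a>0$. Put $\mu(t)=2nt^\alpha$. Concavity gives $|g_a(x)-g_a(y)|\le g_a(|x-y|)$, and hence

$$
c(y)\le c(x)+\mu(t)\quad\text{if }\|y-x\|\le t\le1\text{ and every arc open in }y\text{ is open in }x. \tag{3}
$$

The *slacks* of $x$ are the numbers $x_a$ and, for capacitated arcs, $U_a-x_a$. An arc is *free* if its slacks are positive. We use the following standard facts [2].

* The free arcs of an extreme flow form a forest. The value on a free arc is therefore a signed sum of supplies and capacities. A circulation that is at most $t$ in absolute value outside this forest is at most $nt$ everywhere.
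* The difference $y-x$ of two flows is a sum of at most $n$ weighted paths and cycles that agree with it in sign on every arc. The paths run from nodes of positive net outflow to nodes of negative net outflow. We call this a *conformal decomposition*. Adding any part of it to $x$ gives a vector between $x$ and $y$ on every arc.
* (Gale's theorem.) Balanced supplies can be routed within nonnegative capacities if and only if, for every node set $W$, the supply $b(W)$ is at most the capacity of the arcs leaving $W$.

If $P(\omega)\ne\emptyset$, some extreme flow is optimal. We denote it by $x(\omega)$, breaking ties by a fixed rule. For $\|\omega\|\le2$, extreme flows lie in $[0,2n]^A$ and $Z(\omega)\le5n^2$. Set $M=6n^2$.

Call a flow *linked* if all terminals lie in one weakly connected component of its support. Each such component has total supply zero. So every feasible flow is linked, provided that

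$$
\text{no nonempty subset of }S\setminus\{r\}\text{ has total supply zero.} \tag{4}
$$

Call $\omega$ *generic* if no nonzero integer vector is orthogonal to it. A generic $\omega$ satisfies (4). In a perturbed instance, $\omega+z$ is almost surely generic for each fixed $z$.

For $0<\delta<1$, let $\Pi(\delta)$ be the set of linked flows in $[0,2n]^A$ that belong to $P(\omega')$ for some $\omega'$ with $\|\omega'-\omega\|\le\delta$. Let $Y(\delta)$ consist of the flows in $\Pi(\delta)$ whose values are multiples of $\delta/n$.

To optimize over $Y(\delta)$, take a tree decomposition of width $w\ge1$ and add $r$ to every bag. For the grid, a sweep through the periods gives $w\le L$. The DP has the following elements.

1. *Stages.* Each stage introduces a node, introduces an arc, forgets a node, or joins two subtrees. The last bag is $\{r\}$.
2. *States.* A state records the net outflow so far at each bag node, the partition of the bag into components of the current support, and which of these components contain a terminal.
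3. *Decisions.* When arc $a$ is introduced, we choose a multiple of $\delta/n$ in $[0,\min\{2n,U_a+\delta\}]$ and pay its cost.
4. *Transitions.* A join adds outflows and merges components. A node $v$ may be forgotten only if its net outflow is zero (for a nonterminal) or within $\delta$ of $b(v)$ (for a terminal). It may not be forgotten if it is the last bag node of a component containing a terminal.

**Proposition 2.1.**

(a) *A cheapest flow of $Y(\delta)$ can be found in time $(n/\delta)^{O(w)}$, also when the values allowed on one arc are restricted.*

(b) *If $\|\omega\|\le1$ and (4) holds, then for each extreme flow $x$ of $P(\omega)$ there is $y\in Y(\delta)$ with $\|y-x\|\le\delta$ and $c(y)\le c(x)+\mu(\delta)$.*

**Proof.** The root is never forgotten, so the DP accepts exactly the flows of $Y(\delta)$. It has $(n/\delta)^{O(w)}$ states per stage, which proves (a).

For (b), note that $x$ is linked and $\|x\|\le n$. Decompose $x$ into at most $n$ directed cycles and paths between terminals, and round each weight up to a multiple of $\delta/n$. The support is unchanged. Arc values and supplies change by at most $\delta$. Now apply (3). ∎

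We need two more lemmas. The first turns weak connectivity into directed reachability.

**Lemma 2.2.** *Given a flow, join two terminals whenever its support contains a directed path from one to the other. The flow is linked if and only if the resulting graph on $S$ is connected.*

**Proof.** The "if" part is clear. For the converse, take all paths within the support.

Suppose a node $v$ is reachable from a terminal. Then $v$ also reaches a terminal. Otherwise the set of nodes reachable from $v$ would have positive inflow, no outflow and no terminal, contrary to conservation. Symmetrically, a node that reaches a terminal is reachable from one.

Let $C$ be a component of the graph on $S$. Let $V_C$ consist of $C$ and all nodes on directed walks between terminals of $C$. By the previous paragraph, every neighbor of $V_C$ in the support is in $V_C$. Every terminal of $V_C$ is in $C$. So for a linked flow we get $C=S$. ∎

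The *margin* of a feasible flow is the minimum of $1$ and its positive slacks.

**Lemma 2.3.** *Let $\hat x\in P(\omega)$ have margin $s$. If $x$ is an extreme flow of $P(\omega)$ and $\|x-\hat x\|<s$, then $x=\hat x$.*

**Proof.** A slack that is zero in $x$ is less than $s$ in $\hat x$, so it is zero there too. Thus the circulation $x-\hat x$ is supported on a forest, and it vanishes. ∎

## 3 Optimal flows in perturbed networks

In this section the network is arbitrary and the instance is $\phi$-perturbed. A statement about $x(\omega)$ is regarded as true when $P(\omega)$ is empty.

For $a,b\in(0,1)$ we write $a\ll b$ if $a\le(b/(n\phi))^C$ for a sufficiently large constant $C$. The constant depends only on $\alpha$ and may differ between uses. To *choose* $a\ll b$ means to take equality. A bounded number of such choices keeps every parameter inverse polynomial.

Define

$$
Z^\circ(\omega)=\min\bigl\{M,\ \inf\{c(x):x\in P(\omega)\text{ is linked}\}\bigr\}.
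$$

If $\|\omega\|\le2$ and (4) holds, then $Z^\circ(\omega)$ equals $Z(\omega)$ when $\omega$ is feasible and $M$ when it is not. The goal of the section is the following theorem.

**Theorem 3.1.** *Given $\varepsilon\in(0,1)$, choose $s\ll\varepsilon$, $\gamma\ll s$ and $\delta_0\ll\gamma$. With probability at least $1-\varepsilon$, either $P(\omega)$ is empty or all of the following hold.*

(i) *The flow $x(\omega)$ has margin at least $s$.*

(ii) *Every $y\in\Pi(\delta_0)$ with $c(y)\le Z(\omega)+\gamma$ satisfies $\|y-x(\omega)\|\le s/4$.*

(iii) *$Z^\circ(\omega')\le Z(\omega)+\gamma<M$ whenever $\|\omega'-\omega\|\le\delta_0$.*

**Proof.** Combine Proposition 3.4, for $\eta=s/4$, with Proposition 3.5, each with failure probability $\varepsilon/2$. ∎

### 3.1 Stability of the optimal value

Each density is bounded by $\phi/2$, so $\phi\ge1$. We first record how the distribution reacts to small changes of $\omega$.

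**Lemma 3.2.** *Let $h$ be a function of the instance with values in $[0,B]$, let $z$ be a fixed vector, and let $0<\nu\le1/2$. In each statement below, only $\omega$ is changed.*

(a) $|\mathbb E\,h(\omega+z)-\mathbb E\,h(\omega)|\le B\phi\|z\|_1$.

(b) $|\mathbb E\,h((1-\nu)\omega)-\mathbb E\,h(\omega)|\le B\phi n\nu$.

(c) *Let $E$ be a set of instances. Suppose that, with probability at least $1-\varepsilon$, at most $\varepsilon Q$ of the instances $\omega+z,\dots,\omega+Qz$ lie in $E$. Then $\Pr[E]\le2\varepsilon+\phi Q\|z\|_1$.*

**Proof.** The statistical distance between product distributions is at most half the sum of the $L_1$ distances between their factors. Translating a density $\psi$ by $z_i$ changes it by at most $\phi|z_i|$ in $L_1$. This gives (a).

Scaling the variable by $\theta=1-\nu$ changes its density in $L_1$ by

$$
\int|\psi(y)-\theta\psi(\theta y)|\,dy\le\nu+\theta\int|u|\,(1/\theta-1)\,|d\psi|(u)\le(1+\phi)\nu .
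$$

This gives (b).

For (c), the average of $\Pr[\omega+jz\in E]$ over $j\in[Q]$ is at most $2\varepsilon$. Apply (a) to the indicator of $E$. ∎

The optimal value $Z$ may drop by a whole setup cost on each of exponentially many hyperplanes. The next proposition shows that $Z^\circ$ is nevertheless nearly constant around a typical point.

**Proposition 3.3.** *Fix the costs, and let $\delta\ll\varepsilon\gamma$. With probability at least $1-\varepsilon$, any two values of $Z^\circ$ on the cube $\{\omega':\|\omega'-\omega\|\le\delta\}$ differ by at most $\gamma$.*

**Proof.** Consider two kinds of directions in the space of quantity vectors.

* A *capacity direction* raises one group capacity by one.
* For distinct terminals $u,v$, the direction $d_{uv}$ raises $b(u)$ by one, lowers $b(v)$ by one, and raises every group capacity by one.

List all these directions as $d_1,\dots,d_N$. Then $N\le n^2$ and $\|d_i\|_1\le n$.

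Say that a flow *accepts* every capacity direction, and accepts $d_{uv}$ if its support contains a directed path from $u$ to $v$. Call a set $J$ of directions *spanning* if it contains all capacity directions and its terminal pairs form a connected graph on $S$. For spanning $J$, put

$$
Z_J(\omega)=\min\bigl\{M,\ \inf\{c(x):x\in P(\omega)\text{ accepts every direction of }J\}\bigr\}.
$$

By Lemma 2.2, $Z^\circ=\min_JZ_J$. A flow that accepts $d_{uv}$ can be increased along a path from $u$ to $v$ without changing its support. So (3) gives

$$
Z_J(\omega+td)\le Z_J(\omega)+\mu(t)\qquad(d\in J,\ 0\le t\le1). \tag{5}
$$

Put $\rho=n^2\delta$. Every $z$ with $\|z\|\le\delta$ can be written as $\sum_{d\in J}t_dd$ with $|t_d|\le\rho$. To see this, route the supply part of $z$ along a spanning tree of the pairs in $J$, with coefficients of absolute value at most $(|S|-1)\delta$. Then correct the capacities, with coefficients of absolute value at most $\delta+(|S|-1)^2\delta$.

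For $0\le i\le N$, define

$$
H_i(\omega)=\min_JZ_J\Bigl(\omega+\rho\sum_{d_j\in J,\ j\le i}d_j-\rho\sum_{d_j\in J,\ j>i}d_j\Bigr).
$$

Let $\omega'$ be in the cube. For each $J$, we can pass from $\omega-\rho\sum_{d\in J}d$ to $\omega'$, and from $\omega'$ to $\omega+\rho\sum_{d\in J}d$, by adding the directions of $J$ with coefficients in $[0,2\rho]$. Hence (5) gives

$$
H_N(\omega)-N\mu(2\rho)\le Z^\circ(\omega')\le H_0(\omega)+N\mu(2\rho). \tag{6}
$$

Now compare $H_{i-1}$ with $H_i$. The sets $J$ that omit $d_i$ contribute the same terms to both. Let $G(\omega)$ be the minimum over the sets $J$ that contain $d_i$, with the shift along $d_i$ left out. These sets contribute $G(\omega-\rho d_i)$ to $H_{i-1}$ and $G(\omega+\rho d_i)$ to $H_i$.

All of these sets satisfy (5) for $d_i$, so $G(\omega+\rho d_i)\le G(\omega-\rho d_i)+\mu(2\rho)$. Therefore

$$
H_{i-1}-H_i\le\max\{0,\ G(\omega-\rho d_i)-G(\omega+\rho d_i)\}\le G(\omega-\rho d_i)-G(\omega+\rho d_i)+\mu(2\rho).
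$$

By Lemma 3.2(a), the right side has expectation at most $2M\phi\rho n+\mu(2\rho)$. Summing over $i$ and using (6), the expected oscillation of $Z^\circ$ on the cube is at most $N(2M\phi\rho n+3\mu(2\rho))$. This is at most $\varepsilon\gamma$, and Markov's inequality completes the proof. ∎

Random costs convert stability of the value into stability of the flow.

**Proposition 3.4.** *Let $\gamma\ll\varepsilon\eta$ and $\delta\ll\gamma$. With probability at least $1-\varepsilon$, the vector $\omega$ is generic and one of the following holds.*

(a) *$P(\omega')$ is empty for every generic $\omega'$ within distance $\delta$ of $\omega$.*

(b) *$P(\omega)\neq\emptyset$, and $Z^\circ(\omega')\le Z(\omega)+\gamma<M$ for every $\omega'$ within distance $\delta$ of $\omega$. Every $y\in\Pi(\delta)$ with $c(y)\le Z(\omega)+\gamma$ has the same open arcs as $x(\omega)$ and satisfies $\|y-x(\omega)\|\le\eta$. In particular, this applies to $y=x(\omega')$ for each such $\omega'$ that is generic.*

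**Proof.** With probability at least $1-\varepsilon/2$, the vector $\omega$ is generic and the conclusion of Proposition 3.3 holds. Assume this. If $P(\omega)=\emptyset$, then $Z^\circ\ge M-\gamma$ on the cube, which gives (a). Otherwise the first sentence of (b) holds, and all flows of $\Pi(\delta)$ cost at least $Z(\omega)-\gamma$.

It remains to show that, with probability at least $1-\varepsilon/2$, any two flows whose costs are within $2\gamma$ of the infimum over $\Pi(\delta)$ have the same open arcs and are within distance $\eta$. Condition on $\omega$ alone, so that $\Pi(\delta)$ is fixed. In the comparisons below we may assume that both classes of flows are nonempty.

For $a\in F$, compare the infimum cost over flows with $y_a>0$ to that over flows with $y_a=0$. The difference grows at rate one with $f_a$. It therefore lies in $[-2\gamma,2\gamma]$ with probability at most $2\phi\gamma$.

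For $a\in A$ and an integer $0\le k\le4n/\eta$, compare the infimum over flows with $y_a\ge(k+1)\eta/2$ to that over flows with $y_a\le k\eta/2$. The difference grows at rate at least $\eta/2$ with $p_a$. It lies in $[-2\gamma,2\gamma]$ with probability at most $4\phi\gamma/\eta$.

Two flows with different open arcs, or at distance more than $\eta$, fall on opposite sides of one of these comparisons. The union bound is $O(n^2\phi\gamma/\eta^2)$, which is at most $\varepsilon/2$. ∎

### 3.2 The margin of the optimal flow

**Proposition 3.5.** *If $s\ll\varepsilon$, then $x(\omega)$ has margin at least $s$ with probability at least $1-\varepsilon$.*

The proof uses three lemmas. Call $x(\omega)$ *$\kappa$-sharp* if $c(y)\ge Z(\omega)+\kappa\|y-x(\omega)\|$ for all $y\in P(\omega)\cap[0,2n]^A$.

**Lemma 3.6.** *If $\kappa\ll\varepsilon$, then $x(\omega)$ is $\kappa$-sharp with probability at least $1-\varepsilon$.*

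**Proof.** We minimize over the compact set $P(\omega)\cap[0,2n]^A$. The cost is lower semicontinuous, so the minimum is attained for any real unit costs.

Fix all data except $p_a$. The values of $p_a$ for which some minimizer vanishes on $a$ form an upward closed set. Except with probability $\phi n\kappa$, the actual $p_a$ is at distance more than $n\kappa$ from the boundary of this set.

Suppose this holds and that $x=x(\omega)$ has $x_a=0$. After $p_a$ is lowered by $n\kappa$, some minimizer $x'$ still vanishes on $a$. Hence $c(y)-n\kappa y_a\ge c(x')\ge c(x)$ for every $y$ in the set. The same argument, raising $p_a$, handles the case $x_a=U_a$.

Thus, except with probability $2\phi n^2\kappa$, we have $c(y)-c(x)\ge n\kappa|y_a-x_a|$ for every arc $a$ that is not free in $x$. Since $y-x$ is a circulation, $\|y-x\|$ is at most $n$ times the largest of these differences. ∎

**Lemma 3.7.** *If $\eta\ll\varepsilon$, then with probability at least $1-\varepsilon$ every open arc of $x(\omega)$ carries more than $\eta$.*

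**Proof.** With probability at least $1-\varepsilon/2$, all setup costs exceed $\mu(\eta)$. Assume this, and suppose that $x=x(\omega)$ has $0<x_a\le\eta$ for some $a\in F$. Let $A'$ consist of $A\setminus F$ and the open arcs of $x$ other than $a$.

No flow $y\in P(\omega)$ is supported in $A'$. Otherwise, take a conformal decomposition of $y-x$ and add to $x$ the cycles through $a$, whose total weight is $x_a$. The result is feasible, closes $a$ and opens no new arc. Its cost is at most $c(x)-f_a+\mu(\eta)<c(x)$, a contradiction.

By Gale's theorem, there is a node set $W$ with

$$
\ell(\omega):=b(W)-\sum_{e\in A'\text{ leaving }W}U_e>0.
$$

Here $\ell$ is a nonzero linear form with integer coefficients. For any $\omega'$, a flow of $P(\omega')$ with the same open arcs as $x$ carries at least $\ell(\omega')$ on $a$. Some vector $z=\pm\eta e_i$, where $e_i$ is a unit vector, has $\ell(z)\ge\eta$.

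The instance therefore belongs to the set $E_{a,z}$ defined by these two conditions:

* $P(\omega)\neq\emptyset$ and $0<x_a(\omega)\le\eta$;
* for every $j\ge1$, each flow of $P(\omega+jz)$ with the same open arcs as $x(\omega)$ carries more than $\eta$ on $a$.

Now fix $a$ and $z$, and put $\varepsilon'=\varepsilon/(12n^2)$ and $Q=\lceil1/\varepsilon'\rceil$. Apply Proposition 3.4 with radius $Q\eta$ and distance tolerance $1/2$. With probability at least $1-\varepsilon'$, the instances $\omega+z,\dots,\omega+Qz$ are all infeasible, or their optimal flows all have the same open arcs. In either case at most one of them lies in $E_{a,z}$.

Lemma 3.2(c) gives $\Pr[E_{a,z}]\le3\varepsilon'$. There are at most $2n^2$ pairs $(a,z)$, so these events have total probability at most $\varepsilon/2$. ∎

Call $x$ *$(\eta,\xi)$-flat* if, for each open arc $a$, we have $x_a>\eta$ and any two difference quotients of $g_a$ on $[x_a-\eta,x_a+\eta]$ differ by at most $\xi$. The functions $g_a$ may have arbitrarily many kinks, but the optimum rarely lies near a significant one.

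**Lemma 3.8.** *If $\eta\ll\varepsilon\xi$, then $x(\omega)$ is $(\eta,\xi)$-flat with probability at least $1-\varepsilon$.*

**Proof.** Choose $\eta_0\ll\varepsilon$ and $\nu\ll\varepsilon\xi\eta_0$. We may assume $\eta\le\nu\eta_0/2$. By Lemma 3.7, with probability at least $1-\varepsilon/2$ all open arcs carry more than $\eta_0$.

For $t>0$ we have $P(t\omega)=tP(\omega)$. So for feasible $\omega$, the value $Z(t\omega)=\min_{x\in P(\omega)}c(tx)$ is concave in $t$. Define

$$
h(\omega)=Z((1+\nu)\omega)-Z(\omega),\qquad\Gamma(\omega)=2Z(\omega)-Z((1+\nu)\omega)-Z((1-\nu)\omega),
$$

and set both to zero for infeasible $\omega$. Since $c(x)\le c((1+\nu)x)\le(1+\nu)c(x)$, we have $0\le h\le\nu M$ on $\{\|\omega\|\le1\}$.

By concavity, the average slope of $Z(t\omega)$ on $[1-\nu,1]$ is at most that on $[1-\nu,1-\nu^2]$. Thus

$$
0\le\Gamma(\omega)\le\frac{h((1-\nu)\omega)}{1-\nu}-h(\omega).
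$$

Lemma 3.2(b) gives $\mathbb E\,\Gamma\le\nu M(2\nu+\phi n\nu)\le3M\phi n\nu^2$. So $\Gamma\le6M\phi n\nu^2/\varepsilon$ with probability at least $1-\varepsilon/2$.

Let $x=x(\omega)$. The flows $(1\pm\nu)x$ are feasible for $(1\pm\nu)\omega$, so

$$
\Gamma\ge\sum_{a\text{ open}}\bigl[2g_a(x_a)-g_a((1+\nu)x_a)-g_a((1-\nu)x_a)\bigr]=\sum_{a\text{ open}}\int_0^{\nu x_a}\bigl(g_a'(x_a-u)-g_a'(x_a+u)\bigr)\,du .
$$

Each integrand is nonnegative and nondecreasing in $u$. Hence the slopes of $g_a$ within distance $\nu x_a/2$ of $x_a$ differ by at most

$$
\frac{2\Gamma}{\nu x_a}\le\frac{12M\phi n\nu}{\varepsilon\eta_0}\le\xi. \qquad ∎
$$

**Proof of Proposition 3.5.** We show that a small positive slack forces the slope of $Z$ to increase noticeably along some coordinate. Such increases cannot be frequent.

Let $\omega$ be generic and feasible, and let $x=x(\omega)$. We extend $x$ to a linear map $\omega'\mapsto x[\omega']$. Keep each arc that is not free at its bound, and solve the balance equations on the forest of free arcs. The equations are solvable when each tree of the forest is balanced. This is an integer linear condition that holds at the generic point $\omega$, so it holds identically.

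The map has integer coefficients of absolute value at most $n$. Each slack of $x[\omega']$ is an integer linear form in $\omega'$, and a slack that is positive at $\omega$ has a nonzero form.

Fix a coordinate $i$, and let $z=\lambda e_i$ with $\lambda$ chosen below. Let $E_i$ be the set of generic feasible instances in which $x(\omega)$ has a slack of at most $\lambda/2$ whose form involves $\omega_i$. If we show $\Pr[E_i]\le\varepsilon/n$ for every $i$, the proposition follows for all $s\le\lambda/2$.

**Claim 3.9.** *Let $\omega$ be generic. Suppose that $x=x(\omega)$ and $x^\pm=x(\omega\pm z)$ exist, have the same open arcs, and satisfy $\|x^\pm-x\|\le\eta$. Suppose also that $x$ is $(\eta,\xi)$-flat and $\kappa$-sharp, where $2n^2\xi\le\kappa$. Put*

$$
D=Z(\omega+z)+Z(\omega-z)-2Z(\omega).
$$

*Then $D\ge-n^2\xi\lambda$. If the instance lies in $E_i$, then $D\ge\kappa\lambda/(4n)-n^2\xi\lambda$.*

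**Proof.** The midpoint $y=(x^++x^-)/2$ lies in $P(\omega)\cap[0,2n]^A$. Let $t=\|y-x\|$.

A slack that is zero in $x$ is at most $t$ in $y$. Its values in $x^+$ and $x^-$ are nonnegative and average to its value in $y$, so each is at most $2t$. Each vector $x^\pm-x[\omega\pm z]$ is therefore a circulation that is at most $2t$ in absolute value outside the forest. It follows that

$$
\|x^\pm-x[\omega\pm z]\|\le2nt,\qquad\|x^\pm-x\|\le n\lambda+2nt. \tag{7}
$$

Flatness gives $2c_a(y_a)-c_a(x_a^+)-c_a(x_a^-)\le\xi|x_a^+-x_a^-|/2$ for every arc. Combining this with sharpness and (7),

$$
2\kappa t\le2c(y)-2Z(\omega)\le D+n^2\xi(\lambda+2t).
$$

Thus $D\ge\kappa t-n^2\xi\lambda$.

If the instance lies in $E_i$, one of the vectors $x[\omega\pm z]$ violates a bound by at least $\lambda/2$. The corresponding flow $x^\pm$ satisfies that bound. So (7) gives $t\ge\lambda/(4n)$. ∎

**Claim 3.10.** *Let $\omega'-\omega''=\pm z$ and $\eta_0\le 1$. Suppose that $x'=x(\omega')$ and $x''=x(\omega'')$ have the same open arcs, each carrying at least $\eta_0$ in both flows. Then $|Z(\omega')-Z(\omega'')|\le\Lambda\lambda$, where $\Lambda=2n^2/\eta_0$.*

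**Proof.** Take a conformal decomposition of $x''-x'$. If $\omega_i$ is a supply, add to $x'$ the paths of the decomposition, whose total weight is $\lambda$. If $\omega_i$ is a capacity, then $x'$ exceeds each capacity of $\omega''$ by at most $\lambda$. Remove these excesses by adding parts of the cycles, of total weight at most $n\lambda$.

In both cases we obtain a flow of $P(\omega'')$ that lies between $x'$ and $x''$ and within $n\lambda$ of $x'$. On the intervals concerned, each $c_a$ has slope at most $1+g_a(\eta_0)/\eta_0\le2/\eta_0$, or at most one if $a\notin F$. Hence $Z(\omega'')\le Z(\omega')+\Lambda\lambda$. The other inequality is symmetric. ∎

We now choose the parameters in the following order:

$$
\varepsilon'=\frac{\varepsilon}{4n},\qquad\kappa,\eta_0\ll\varepsilon',\qquad Q=\Bigl\lceil\frac{12n\Lambda}{\kappa\varepsilon'}\Bigr\rceil,\qquad\kappa_1\ll\frac{\varepsilon'}Q,\qquad\xi\ll\kappa_1,\qquad\eta\ll\xi,\qquad\lambda\ll\eta .
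$$

Consider the instances $\omega^j=\omega+jz$ for $0\le j\le Q+1$. With probability at least $1-\varepsilon'$ they are all generic, and either none is feasible or all are feasible and have the following properties.

1. The flows $x(\omega^j)$ have the same open arcs and are pairwise within distance $\eta$.
2. Their open arcs carry at least $\eta_0$.
3. Each of them is $\kappa_1$-sharp and $(\eta,\xi)$-flat.

Property 1 is Proposition 3.4, with radius $(Q+1)\lambda$ and tolerance $\eta/2$. Property 2 follows from Property 1 and Lemma 3.7 for $2\eta_0$. For Property 3, apply Lemmas 3.6 and 3.8 with failure probability $\varepsilon'/(20Q)$. Lemma 3.2(a) transfers each statement to $\omega^j$, adding at most $\phi(Q+1)\lambda$ to its failure probability.

Assume these properties. Let $E_i'$ consist of the instances in $E_i$ whose optimal flow is $\kappa$-sharp. Let $R$ be the number of $j\in[Q]$ with $\omega^j\in E_i'$.

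Apply Claim 3.9 at each $\omega^j$ with $j\in[Q]$, using sharpness $\kappa$ at these $R$ indices and $\kappa_1$ at the others. The second differences telescope, so Claim 3.10 gives

$$
R\,\frac{\kappa\lambda}{4n}-Qn^2\xi\lambda\le\bigl(Z(\omega^{Q+1})-Z(\omega^Q)\bigr)-\bigl(Z(\omega^1)-Z(\omega^0)\bigr)\le2\Lambda\lambda .
$$

Since $Qn^2\xi\le\Lambda$, we get $R\le12n\Lambda/\kappa\le\varepsilon'Q$. If none of the instances is feasible, then $R=0$.

Lemma 3.2(c) now yields $\Pr[E_i']\le3\varepsilon'$. By Lemma 3.6, $\Pr[E_i]\le4\varepsilon'=\varepsilon/n$. ∎

## 4 The complexity of perturbed CFG

### 4.1 Polynomially solvable cases

**Theorem 4.1.** *There is an algorithm that solves every instance of (1) with costs (2) exactly. On a $\phi$-perturbed instance with a given tree decomposition of width $w\ge1$, and for every $\varepsilon\in(0,1)$, it stops in time $(n\phi/\varepsilon)^{O(w)}$ with probability at least $1-\varepsilon$. For CFG this time is $(LT\phi/\varepsilon)^{O(L)}$. The algorithm need not know $\phi$ or $\varepsilon$.*

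**Proof.** First test feasibility by a maximum flow computation. By decreasing $\alpha$, we may assume that $1/\alpha$ is an integer. For $k=1,2,\dots$, put $\delta=2^{-k/\alpha}$ and perform the following round.

1. Try to certify (4) by the lattice test described below. If this fails, go to the next round.
2. Compute a cheapest flow $y\in Y(\delta)$.
3. Let $\theta$ range over $-1$ and the slacks of $y$ with respect to the true capacities. For each $\theta$, look for a flow $\hat x\in P(\omega)$ in which every slack that is at most $\theta$ in $y$ is zero. This is a maximum flow problem.
4. For each flow $\hat x$ found, let $\hat s$ be its margin. Return $\hat x$ if every $y'\in Y(\delta)$ with $\|y'-\hat x\|\ge\hat s-\delta$ has $c(y')>c(\hat x)+\mu(\delta)$.

Step 4 needs one run of the DP per arc and candidate. To ensure termination on every input, we interleave these rounds with an enumeration of all extreme flows.

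*The lattice test.* The test adapts the counting argument of Lagarias and Odlyzko [14]. If $S=\{r\}$, there is nothing to test. Otherwise put $K=6n^2+k$, and consider the lattice generated by the vectors $(e_v,\lfloor2^Kb(v)\rfloor)$ for $v\in S\setminus\{r\}$. A subset with total supply zero gives a nonzero lattice vector of Euclidean length at most $2n$.

The LLL algorithm [15] finds, in polynomial time, a nonzero lattice vector at most $2^n$ times as long as the shortest one. If that vector is longer than $B=2^{n+1}n$, then (4) is certified.

If the test fails, some nonzero integer vector $h$ with $\|h\|\le B$ satisfies

$$
\Bigl|\sum_vh_vb(v)\Bigr|\le(n+1)B2^{-K}.
$$

By a union bound, this has probability at most $(2B+1)^n\phi(n+1)B2^{-K}\le\phi2^{-k}$.

*Correctness.* Suppose $\hat x$ is returned, and let $x=x(\omega)$. Step 1 has certified (4). So Proposition 2.1(b) gives $y'\in Y(\delta)$ with $\|y'-x\|\le\delta$ and $c(y')\le c(\hat x)+\mu(\delta)$. By Step 4, $\|y'-\hat x\|<\hat s-\delta$. Hence $\|x-\hat x\|<\hat s$, and Lemma 2.3 gives $\hat x=x$.

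*Running time.* Apply Theorem 3.1 with failure probability $\varepsilon/2$. Consider the first round in which $\delta\le\delta_0$ and $\phi2^{-k}\le\varepsilon/2$. In this round $1/\delta=(n\phi/\varepsilon)^{O(1)}$, $\mu(\delta)\le\gamma$ and $\delta<s/2$. With probability at least $1-\varepsilon$, either the instance is infeasible, or Step 1 succeeds and (i)–(iii) hold.

In the latter case, Proposition 2.1(b) and (ii) give $\|y-x\|\le s/4$. By (i), the zero slacks of $x$ are at most $s/4$ in $y$, and all other slacks are at least $3s/4$ in $y$. So one value of $\theta$ selects exactly the zero slacks of $x$. Since $x$ is extreme, Step 3 then finds $\hat x=x$.

This candidate has $\hat s-\delta>s/4$, so it passes Step 4 by (ii). By Proposition 2.1(a), the rounds up to this one take time $(n\phi/\varepsilon)^{O(w)}$. ∎

The next theorem needs no assumption on the network and works with any exact solver.

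**Theorem 4.2.** *Consider a $\phi$-perturbed instance on any network, and let $\varepsilon\in(0,1)$. For some integer $K=(n\phi/\varepsilon)^{O(1)}$, one can round $\omega$ to a vector $\hat\omega$ of multiples of $1/K$ with the following property. With probability at least $1-\varepsilon$, either $P(\omega)$ is empty, or $P(\hat\omega)$ is nonempty and $x(\omega)$ can be computed in time polynomial in $n$ from any optimal flow for $\hat\omega$.*

**Proof.** Take $s,\gamma,\delta_0$ from Theorem 3.1, and put $K=\lceil n/\delta_0\rceil$. Round each group capacity up to a multiple of $1/K$. Round each nonroot terminal supply to the nearest number $k_v/K$ with $k_v\equiv1\pmod n$. This is the classical perturbation that removes degeneracy in network flows [2]. We have $\|\hat\omega-\omega\|\le\delta_0$, and $\hat\omega$ satisfies (4) because $|S\setminus\{r\}|<n$.

Suppose (i)–(iii) hold. By (iii), $P(\hat\omega)$ is nonempty and $Z(\hat\omega)\le Z(\omega)+\gamma$. Let $y$ be optimal for $\hat\omega$. It is linked by (4). Almost surely all unit costs are positive, so $y$ has no directed cycle and lies in $[0,2n]^A$.

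Thus $y\in\Pi(\delta_0)$. By (i) and (ii), the zero slacks of $x(\omega)$ are exactly the slacks of $y$ that are below $s/2$, measured with the true capacities. They determine $x(\omega)$. ∎

An algorithm may also supply the noise in the costs itself, at the price of a small error.

**Corollary 4.3.** *Suppose that $\omega$ is drawn as in a $\phi$-perturbed instance, while the costs (2) are fixed in advance. For any $\gamma\in(0,1)$, a randomized algorithm for CFG finds a feasible flow of cost at most $Z(\omega)+\gamma$, or correctly reports infeasibility. It stops in time $(LT\phi/(\varepsilon\gamma))^{O(L)}$ with probability at least $1-\varepsilon$.*

**Proof.** Halve all costs. Add independent uniform noise from $[0,\gamma/(6n^2)]$ to each setup and unit cost. This raises the halved cost of any extreme flow by at most $\gamma/2$. Apply Theorem 4.1. ∎

### 4.2 Hard cases

We now examine what happens when one of the main assumptions of Theorem 4.1 is dropped. Here *NP-hard* means that, for every outcome of the random numbers, the solution decides a given instance of an NP-complete problem. A smoothed polynomial algorithm would then give a randomized polynomial algorithm for that problem in the same model of computation.

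All instances below are uncapacitated, have only forward and downward arcs, and use densities of variation $O(n)$. Put $\theta=1/(40n)$.

**Proposition 4.4.** *Let $L=3$.*

(a) *If only the costs are perturbed, CFG is NP-hard, even with additive error $1/2$.*

(b) *If only the quantities are perturbed, solving CFG exactly solves the following random subset sum problem. Given independent uniform numbers $y_1,\dots,y_k\in[0,1/k]$ and $Y\in[0,1/2]$, find the largest subset sum that is at most $Y$.*

(c) *Suppose that both are perturbed but the bound $g_a(x)\le x^\alpha$ is dropped. Then, for any fixed-in-advance $\tau>0$, solving CFG finds a subset sum of these numbers in $(Y-\tau,Y]$ whenever one exists in $[Y-\tau/2,Y]$.*

**Proof.** We use a variant of the three-echelon network of [1], with $T=2k+1$ and $k\ge2$. It contains all forward arcs of echelons 1 and 3. The node $v_{1,1}$ has supply $Y$, and $v_{3,T}$ is the root.

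For each $i\in[k]$, the node $v_{2,2i}$ has demand $y_i$ and the node $v_{2,2i-1}$ has a supply $u_i\ge y_i$. The sink $v_{2,2i}$ has two *feeding arcs*, from $v_{1,2i}$ and from $v_{2,2i-1}$. The source $v_{2,2i-1}$ also has its downward arc. Finally, period $T$ has both downward arcs, and we call the upper one the *exit arc*.

Every feasible flow uses at least $k$ feeding arcs. The flows that use exactly $k$ correspond to the sets $I$ of sinks fed from above with $\sum_{i\in I}y_i\le Y$. In such a flow the exit arc carries $Y-\sum_{i\in I}y_i$.

(a) Scale a subset sum instance so that $\sum_iy_i\le1$ and $Y\le1$, and take $u_i=y_i$. Give the feeding arcs and the exit arc setup costs uniform in $[1-\theta,1]$, with $g_a=0$. Give all arcs unit costs uniform in $[0,\theta]$. The cost of any feasible flow is within $1/10$ of its number of open arcs. That number can be $k$ exactly when some subset sums to $Y$.

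(b) Take $u_i$ uniform in $[1/k,2/k]$. Put setup cost one on each feeding arc, unit cost one on the exit arc, and no other costs. The choice $I=\emptyset$ costs less than $k+1$. So the optimum uses exactly $k$ feeding arcs and minimizes $Y-\sum_{i\in I}y_i$.

(c) Use the quantities of (b) and the costs of (a), with one change. The exit arc now has a setup cost uniform in $[0,\theta]$ and $g(x)=\frac12\min\{1,x/\tau\}$. A subset sum in $[Y-\tau/2,Y]$ gives a flow of cost at most $k+0.35$. A flow with more than $k$ feeding arcs, or with at least $\tau$ on the exit arc, costs at least $k+0.4$. ∎

Parts (b) and (c) are average-case reductions and do not prove NP-hardness. We know of no polynomial algorithm for the problem in (b), or for the problem in (c) with $\tau=2^{-\sqrt k}$.

**Proposition 4.5.** *If $L$ is part of the input, CFG is NP-hard even with a single source, additive error $1/2$, and all data perturbed.*

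**Proof.** Finding a shortest rectilinear Steiner arborescence from the origin to given integer points of the first quadrant is strongly NP-hard [22]. Some shortest arborescence uses only horizontal and vertical lines through the origin and the given points [19]. So it is NP-hard to find the fewest forward and downward grid arcs that connect $v_{1,1}$ to a given set of nodes.

Make $v_{1,1}$ the root, and give each of these nodes a demand uniform in $[1/(2n),1/n]$. Give every arc a setup cost uniform in $[1-\theta,1]$, a unit cost uniform in $[0,\theta]$, and $g_a=0$.

The support of each feasible flow connects the root to all sinks, and each such arborescence carries a feasible flow. The cost of a flow is within $1/10$ of its number of arcs. This holds for every outcome, so it also covers the cases in which only some of the data are perturbed. ∎

**Corollary 4.6.** *Let $\mathcal G$ be a minor-closed class of graphs, and consider $\phi$-perturbed instances whose underlying graph lies in $\mathcal G$. If $\mathcal G$ has bounded treewidth, they can be solved exactly in time polynomial in $n\phi/\varepsilon$ with probability at least $1-\varepsilon$. Otherwise the problem is NP-hard in the sense above.*

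**Proof.** For bounded treewidth, a tree decomposition of bounded width can be found in linear time [4], and Theorem 4.1 applies. A minor-closed class of unbounded treewidth contains every grid [20], and Proposition 4.5 applies. ∎

## 5 Conclusions

For a fixed number of echelons, the worst-case classification of [1] depends on the capacity values and on the placement of sources and sinks. For $\phi$-perturbed instances with costs (2), these distinctions vanish, and every case can be solved exactly in polynomial time with high probability. On any network, such an instance reduces with high probability to one with polynomially bounded integer quantities.

Our running time guarantee is a tail bound, as in [3]. It does not show that the expected running time is polynomial, and we have not optimized the constant in the exponent. We also do not know whether the noise in the setup costs can be omitted when the unit costs are perturbed.
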